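\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\grH}{\mathsf{H}}
\newcommand{\tg}{\gr^{*}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\sieve}{\mathcal{V}}
\newcommand{\idx}{\mathcal{A}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\wh}{\widehat}
\newcommand{\pil}{\tilde{p}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\given}{\,|\,}
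\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{Greedy equivalence search is minimax optimal for smooth networks,\\ with or without hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy equivalence search (GES) can be made consistent for directed acyclic graph (DAG) models with smooth conditional densities, but the signal strength required by the existing theory is governed by the densest graphs that the search may visit. We show that these graphs need have no effect on the rate. Suppose the data come from a Bayesian network with positive, $\gamma$-H\"older conditional densities and at most $s$ parents per node, some of whose nodes may be hidden. We construct a decomposable and score-equivalent criterion with which GES finds a minimal model once the nonzero conditional dependencies exceed a multiple of $n^{-2\gamma/(4\gamma+s+1)}$, and we prove that no procedure has a better rate. The guarantee covers every search path, and it holds even when every DAG model containing the observed distribution has a node that depends on all the others. The main step is to show that the logarithm of any marginal of such a network can be approximated as efficiently as a function of $s+1$ variables, in a linear space that does not depend on the graph. The same argument determines the minimax exponent of entropy estimation for every DAG and every subset of its nodes.
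\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian network describes a joint density through a directed acyclic graph (DAG) and one conditional density for each node. If the graph is sparse, each of these factors is a function of a few variables, and this is what makes nonparametric inference feasible in many dimensions. In structure learning the graph is unknown, and it is much less clear that this advantage survives. A search procedure spends most of its time evaluating wrong graphs, and these need not be sparse.

The standard score-based procedure is greedy equivalence search \citep[GES,][]{meek1997,chickering2002}, which adds edges until the model fits and then removes those that are superfluous. \citet{aragam2024} proved that a version of GES is consistent when the conditional densities are merely smooth. That work replaces the score by a Bayesian test between neighbouring models, and asks that the signal exceed the density estimation rate of the larger model in each comparison. For dense candidates on $d$ nodes with smoothness $\gamma$, this threshold is of order $n^{-\gamma/(2\gamma+d)}$. The full curse of dimensionality thus returns, however sparse the true graph may be. We ask whether this is a real cost of searching greedily, and show that it is not.

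The model is as follows; see Section~\ref{sec:bg} for details. Let $\tg$ be a DAG on a finite set $\mathsf{W}\supset[d]:=\{1,\ldots,d\}$. We observe independent copies of $X=(X_{1},\ldots,X_{d})$, whose law $P$ has density
\begin{align}
\label{eq:model}
p(x_{[d]})=\int\prod_{v\in\mathsf{W}}f_{v}(x_{v}\given x_{\pa(v)})\,dx_{\mathsf{W}\setminus[d]}.
\end{align}
Each node has at most $s$ parents, and each $f_{v}$ is positive and $\gamma$-H\"older, with no further restriction on its form. When $\mathsf{W}=[d]$ this is the setting of \citet{aragam2024}. Our main result is that the smallest detectable conditional dependence, on the Hellinger scale, is of order
\begin{align}
\label{eq:rate}
n^{-2\gamma/(4\gamma+s+1)},
\end{align}
and that the original GES algorithm, given a suitable score, attains this rate without logarithmic loss. For a Lipschitz network with $d=20$ and $s=2$, the threshold $n^{-1/22}$ becomes $n^{-2/7}$.

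Two examples show why large conditioning sets have to be confronted. Suppose first that $X_{1}$ is the only parent of $X_{2},\ldots,X_{d}$. Under faithfulness, the leaves are dependent given any set that omits $X_{1}$, so a search that accepts arbitrary improving moves may build a complete graph on them. Next, suppose that each pair $X_{i},X_{i+1}$ has its own hidden common parent and that there are no other edges, so $s=2$. Under faithfulness, any two observed variables are dependent given all the rest. Every DAG model containing $P$ then has a node with $d-1$ parents, and the undirected graph of $P$ is complete. No restriction of the search to sparse graphs can succeed here, yet the rate \eqref{eq:rate} still applies.

\subsection{Related work}

GES was introduced by \citet{meek1997} and proved consistent for regular parametric families by \citet{chickering2002}. \citet{chickeringmeek2002} showed that it finds a minimal model under the composition property, which allows for hidden variables. \citet{nandy2018} treat high-dimensional linear models under assumptions on the search path. \citet{chickering2020} avoids large conditioning sets by changing the algorithm: when the observed variables have a perfect map of in-degree $s$, comparisons involving $s+2$ variables suffice. Other variants are studied by \citet{ejaz2025}, and kernel and neural criteria by \citet{huang2018} and \citet{shen2022}. The closest work to ours is \citet{aragam2024}, from which we take the problem, the placement of the smoothness assumption on the Markov factorization, and the freedom to accept any improving move.

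Rates for nonparametric structure learning have mostly come from applying a general-purpose test or entropy estimator to the variables at hand \citep{gao2021,jamshidi2024}. The resulting guarantees deteriorate, or need more smoothness, as the conditioning sets grow. \citet{gao2025} obtain minimax results for poly-forests by reduction to the three-variable testing problem of \citet{neykov2021}; their smoothness class differs from ours. Without any regularity, conditional independence cannot be tested uniformly \citep{shah2020}.

For density estimation, it is known that a smooth factorization lowers the effective dimension \citep{bos2023,vandermeulen2024,kwon2025}, and \citet{vandermeulen2021} prove a related result for finite mixtures of product densities. These papers concern estimation rates, which for fully observed networks are polynomially slower than \eqref{eq:rate}. We are not aware of earlier testing or entropy estimation rates for general marginals of smooth networks.

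Several of our tools are classical. Correcting a pilot estimate with quadratic and cubic $U$-statistics goes back to \citet{bickel1988}, \citet{birge1995}, \citet{laurent1996} and \citet{kerkyacharian1996}; see also \citet{robins2008}. Hyperbolic cross approximation is surveyed by \citet{dung2018}. Our treatment of the logarithm adapts the proof of Wiener's lemma by \citet{newman1975}, and the lower bounds use the random perturbations of \citet{ingster1987}.

\subsection{Overview}

The key result is Theorem~\ref{thm:marg}, which describes the marginal density $p_{U}$ of an arbitrary set $U$. Factors that lie entirely within $U$ contribute additively to $\log p_{U}$. Every other factor loses at least one argument to integration, and together these factors produce a term with enough mixed smoothness to be asymptotically cheaper than the additive ones. This allows us to estimate the log-likelihood of any candidate graph, correct or not, to the accuracy of an $(s+1)$-dimensional problem (Theorem~\ref{thm:oracle}). The optimality of GES follows (Theorems~\ref{thm:ges} and~\ref{thm:lower}). We also identify the effective dimension of each individual marginal (Theorem~\ref{thm:entropy}) and show that, for fully observed networks, $s$ need not be known (Corollary~\ref{cor:adapt}). All proofs are in the appendix.

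\section{Preliminaries}
\label{sec:bg}

\paragraph{Notation}
The sample consists of $2n$ independent observations $X^{(1)},\ldots,X^{(2n)}$, and $\Pn$ is the empirical measure of the first $n$. We write $Pg=\int g\,dP$ and denote unions by juxtaposition. For $U\subset[d]$, the density of $X_{U}$ is $p_{U}$ and its entropy is $\ent(U)=-P\log p_{U}$, with $p_{\emptyset}=1$. For distinct $k,j\notin S$, the conditional mutual information is
\[
I(k,j\given S)=\ent(kS)+\ent(jS)-\ent(kjS)-\ent(S).
\]
It vanishes if and only if $X_{k}\indep X_{j}\given X_{S}$.

\subsection{Graphical models}

The \emph{family} of a node is $\fa(v)=\pa(v)\cup\{v\}$, and $\an(U)$ consists of $U$ and its ancestors. For a DAG $\gr$ on $[d]$, let $\model(\gr)$ be the set of distributions that are Markov to $\gr$. Two DAGs are \emph{equivalent} if their models coincide. We call $\gr$ a \emph{minimal model} of $P$ if $P\in\model(\gr)$ and no DAG $\grH$ satisfies $P\in\model(\grH)\subsetneq\model(\gr)$. We call it a \emph{perfect map} if its $d$-separations are exactly the conditional independences of $P$. If a perfect map exists, every minimal model is equivalent to it. The Kullback--Leibler divergence from $P$ to a model is
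\[
\KL(P,\gr)=\sum_{j=1}^{d}\big\{\ent(\fa_{\gr}(j))-\ent(\pa_{\gr}(j))\big\}-\ent([d]).
\]

An edge $k\to j$ is \emph{covered} if $\pa(j)=\fa(k)$. Reversing a covered edge preserves the model and exchanges the in-degrees of its endpoints, whereas adding an edge strictly enlarges the model.

\begin{fact}[\citealp{chickering2002}, Theorem 4]
\label{fact:meek}
If $\model(\grH)\subset\model(\gr)$, then $\grH$ can be transformed into $\gr$ through a sequence of DAGs by covered edge reversals and single edge additions.
\end{fact}

\subsection{Function spaces and smoothness}
\label{sec:bg:fcn}

Fix $\gamma>0$, $L>1$ and integers $\Delta\ge s\ge1$, and put $\rho=\lceil\gamma\rceil$. A function on a unit cube belongs to $\mathcal{H}^{\gamma,L}$ if its partial derivatives of orders $0,\ldots,\rho-1$ are bounded by $L$, and those of order $\rho-1$ are $(\gamma-\rho+1)$-H\"older with constant $L$. The Lipschitz case is $\gamma=1$. All variables take values in $[0,1]$, and we assume:
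\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $P$ has the form \eqref{eq:model} with $f_{v}\in\mathcal{H}^{\gamma,L}$ and $f_{v}\ge1/L$. In $\tg$, each node has at most $s$ parents and each observed node has at most $\Delta$ children.
\end{enumerate}
Below, $m$ bounds the number of variables in a single comparison and $D$ is a tuning parameter. Positive constants $c,C$ may depend on $(\gamma,L,s,\Delta,m,D)$ and on any subscript they carry. They do not otherwise depend on $n$, on $d$, or on the network; in particular they do not depend on the number of hidden nodes.

Let $E_{l}$ be the orthogonal projection of $L^{2}[0,1]$ onto the functions that are polynomials of degree less than $\rho$ on each dyadic interval of length $2^{-l}$. Set $Q_{0}=E_{0}$ and $Q_{l}=E_{l}-E_{l-1}$. For $|U|\le m$ and $a\in\mathbb{N}_{0}^{U}$, put
\[
Q_{a}=\bigotimes_{u\in U}Q_{a_{u}},\qquad|a|=\sum_{u}a_{u},\qquad N_{a}=2^{|a|}.
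\]
The $Q_{a}$ are mutually orthogonal projections. By rescaling, the range of $Q_{a}$ has an orthonormal basis of at most $CN_{a}$ functions. Each is bounded by $CN_{a}^{1/2}$ and supported on a box of volume at most $C/N_{a}$, and at most $C$ of them are nonzero at any point. The symmetric kernel $K_{a}$ of $Q_{a}$ therefore satisfies
\begin{align}
\label{eq:kernel}
\sup_{x,y}|K_{a}(x,y)|\le CN_{a},\qquad\sup_{x}\int|K_{a}(x,y)|\,dy\le C.
\end{align}
If $g$ is continuous and $\sum_{a}\|Q_{a}g\|_{\infty}<\infty$, then $g=\sum_{a}Q_{a}g$.

\section{Greedy equivalence search}
\label{sec:ges}

This section isolates the deterministic property that GES needs from a score. A score with this property is constructed in Section~\ref{sec:score}.

\subsection{Scores and runs}

Given numbers $\wh{\ell}(U)$ with $\wh{\ell}(\emptyset)=0$ and a penalty $\lambda>0$, define
\begin{align}
\label{eq:score}
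\score_{\lambda}(\gr)=\sum_{j=1}^{d}\big\{\wh{\ell}(\fa_{\gr}(j))-\wh{\ell}(\pa_{\gr}(j))\big\}-\lambda\cdot\#\{\text{edges of }\gr\}.
\end{align}
This score is decomposable. It is unchanged by a covered edge reversal, so equivalent DAGs receive the same score. Adding $k\to j$ to a DAG in which $\pa(j)=S$ changes it by $\wh{I}(k,j\given S)-\lambda$, where
\begin{align}
\label{eq:gain}
\wh{I}(k,j\given S)=\wh{\ell}(kjS)+\wh{\ell}(S)-\wh{\ell}(kS)-\wh{\ell}(jS).
\end{align}

Let $\nb_{+}(\gr)$ (resp.\ $\nb_{-}(\gr)$) be the set of DAGs obtained by adding (resp.\ deleting) one edge in a DAG equivalent to $\gr$. A \emph{run} of GES starts from the empty graph. Its forward phase moves to a member of $\nb_{+}$ with a strictly larger score for as long as there is one, and its backward phase then does the same with $\nb_{-}$. The choice among improving moves is arbitrary. This includes the best-improvement rule of \citet{chickering2002} and the first-improvement rule of \citet{aragam2024}.

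A run has \emph{order at most $m$} if each comparison \eqref{eq:gain} available along it involves at most $m$ variables. This is automatic for $m=d$. It also holds whenever the visited DAGs have in-degree at most $m-2$, which can be checked after the run.

\subsection{Accurate scores}

\begin{defn}
\label{defn:accurate}
The score $\score_{\lambda}$ is \emph{accurate to order $m$} if, whenever $|S|\le m-2$,
\[
I(k,j\given S)=0\implies\wh{I}(k,j\given S)<\lambda,
\qquad
\wh{I}(k,j\given S)\le\lambda\implies I(k,j\given S)\le3\lambda.
\]
\end{defn}

For exact recovery we use two more conditions, with a parameter $\tau>0$:
\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{A2} (Separation.) If $|S|\le m-2$, then $I(k,j\given S)$ is either zero or at least $\tau$.
\item\label{A3} (Composition.) If $X_{j}\indep X_{k}\given X_{S}$ for every $k\in B$, then $X_{j}\indep X_{B}\given X_{S}$.
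\end{enumerate}
Under \ref{A1}, $I(k,j\given S)$ is comparable to the squared Hellinger distance between $p_{kjS}$ and $p_{kS}p_{jS}/p_{S}$, so $\sqrt{\tau}$ is the quantity to compare with \eqref{eq:rate}. Every fixed $P$ satisfies \ref{A2} for some $\tau$. Condition \ref{A3} holds if the network is faithful, whether or not it has hidden nodes. The next result is essentially the argument of \citet{chickeringmeek2002}.

\begin{prop}
\label{prop:ges}
Suppose that $\score_{\lambda}$ is accurate to order $m$.
\begin{enumerate}[(a)]
\item Under \ref{A2} and \ref{A3} with $\tau\ge4\lambda$, every run of order at most $m$ returns a minimal model of $P$.
\item If $m=d$, the backward phase started from a complete DAG returns $\wh{\gr}$ with $\KL(P,\wh{\gr})\le3\binom{d}{2}\lambda$, and no DAG $\grH$ satisfies $P\in\model(\grH)\subsetneq\model(\wh{\gr})$.
\end{enumerate}
\end{prop}

\begin{remark}
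Part (b) uses neither \ref{A2} nor \ref{A3}. In part (a), composition cannot simply be dropped. If $p=1+\varphi(x_{1})\varphi(x_{2})\varphi(x_{3})$ for a small, smooth $\varphi\ne0$ with integral zero, then all pairs are independent and the forward phase never leaves the empty graph.
\end{remark}

\section{Scoring misspecified nonparametric models}
\label{sec:score}

The ideal choice in \eqref{eq:score} would be $\wh{\ell}(U)=\Pn\log p_{U}$, the log-likelihood available to an oracle who knows the marginals. We now show that it can be estimated for every $U$, at a rate that does not depend on $|U|$.

\subsection{Marginals of smooth networks}

\begin{defn}
The \emph{width} of a nonempty set $U\subset[d]$ is
\[
\wid(U)=\max_{v\in\an(U)}|\fa(v)\cap U|,
\]
where families and ancestors refer to $\tg$. A real number $D$ is \emph{admissible} for $U$ if $D=s+1$ or $D>\wid(U)$.
\end{defn}

The value $D=s+1$ is always admissible, and a value admissible for $U$ is admissible for its subsets. Let $D_{-}=\lceil D\rceil-1\ge1$ be the largest integer below $D$, and let $D'=(D+D_{-})/2$. For an integer $J\ge1$, define
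\begin{align}
\label{eq:sieve}
\idx_{J}=\big\{a:|\supp a|\le D,\ \max_{u}a_{u}\le J\big\}\cup\big\{a:|a|\le D'J\big\},
\qquad
\sieve_{J}=\bigoplus_{a\in\idx_{J}}\operatorname{range}(Q_{a}).
\end{align}
The first set resolves all functions of at most $D$ variables. The second is a hyperbolic cross that admits interactions of every order at a coarser resolution. Neither refers to the graph.

\begin{thm}
\label{thm:marg}
Assume \ref{A1}, let $|U|\le m$, and let $D$ be admissible for $U$. Then:
\begin{enumerate}[(a)]
\item $c\le p_{U}\le C$;
\item $\|Q_{a}p_{U}\|_{\infty}\le C_{\beta}N_{a}^{-\beta}$ for every $a$ and every $0<\beta<\gamma/D$;
\item for every $J\ge1$,
\[
\sum_{a\in\idx_{J}}N_{a}\le C2^{DJ}
\qquad\text{and}\qquad
\inf_{g\in\sieve_{J}}\|\log p_{U}-g\|_{\infty}\le C2^{-\gamma J}.
\]
\end{enumerate}
\end{thm}

Part (c) is exactly the trade-off between dimension and error that holds for a $\gamma$-H\"older function of $D$ variables, although $\log p_{U}$ may contain interactions among all of its arguments. Part (b) falls just short of the exponent $\gamma/D$, and we use it only for terms of lower order.

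\subsection{Construction of the score}

Fix a confidence parameter $t\ge1$ and put
\begin{align}
\label{eq:tuning}
\alpha=\frac{\gamma}{D},\qquad
\eps_{n}=\Big(\frac{\sqrt{t}}{n}\Big)^{\frac{2\gamma}{4\gamma+D}},\qquad
N=\eps_{n}^{-1/\alpha},\qquad
N_{0}=N^{\frac{4\alpha+1}{4\alpha+2}},\qquad
J=\Big\lceil\frac{\log_{2}N}{D}\Big\rceil.
\end{align}
Given $U$, form a pilot estimate from the second half of the sample:
\[
\pil(x)=\sum_{a:N_{a}\le N_{0}}\frac{1}{n}\sum_{i=n+1}^{2n}K_{a}(x,X^{(i)}_{U}).
\]
It integrates to one. If $\inf\pil\le0$, set $\wh{\ell}(U)=0$. Otherwise let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^{2}(\pil)$. In this space, let $\Pi$ be the orthogonal projection onto $\sieve_{J}$ and let $(\phi_{i})$ be an orthonormal basis of $\sieve_{J}$. Define the symmetric kernels
\[
\Phi_{2}(x,y)=\sum_{i}\phi_{i}(x)\phi_{i}(y),
\qquad
\Phi_{3}(x,y,z)=\sum_{N_{a}N_{b}N_{c}\le N^{2+\alpha}}\int\frac{K_{a}(x,u)K_{b}(y,u)K_{c}(z,u)}{\pil(u)^{2}}\,du.
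\]
For a kernel $\Phi$ of order $r$ and a density $q$, the $U$-statistic centred at $q$ is
\[
\UU_{q}\Phi=\frac{(n-r)!}{n!}\sum_{\substack{i_{1},\ldots,i_{r}\le n\\\text{distinct}}}\int\Phi\;d\bigotimes_{l=1}^{r}\big(\delta_{X_{U}^{(i_{l})}}-q\big).
\]
Finally, set
\begin{align}
\label{eq:ellhat}
\wh{\ell}(U)=\Pn(\Pi\log\pil)-\tfrac12\|\log\pil-\Pi\log\pil\|^{2}+\tfrac12\UU_{\pil}\Phi_{2}-\tfrac16\UU_{\pil}\Phi_{3}.
\end{align}
This uses only the variables in $U$ and involves no search over graphs. For $\gamma\le1$ all the integrals are finite sums, and for fixed $m$ the number of operations is polynomial in $n$.

\subsection{Accuracy of the score}

\begin{thm}
\label{thm:oracle}
Assume \ref{A1}, let $|U|\le m$, and let $D$ be admissible for $U$. There is $\theta\in(0,1)$, depending only on $\gamma/D$, such that for $n\ge C$ and $1\le t\le n^{\theta}$,
\[
\Pr\Big(\big|\wh{\ell}(U)-\Pn\log p_{U}\big|\le C\eps_{n}^{2}\Big)\ge1-6e^{-t}.
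\]
\end{thm}

The target here is the random quantity $\Pn\log p_{U}$ and not its mean. Its fluctuations, of order $n^{-1/2}$, cancel exactly in \eqref{eq:gain} under conditional independence. The penalty can therefore be of order $\eps_{n}^{2}$ even when this is far below $n^{-1/2}$.

The width is the true effective dimension of a marginal, in every graph. Fix $\tg$ and a nonempty set $U$. Let $r_{n}(\tg,U)$ be the infimum of those $r$ for which some estimator is within $r$ of $\ent(U)$ with probability at least $3/4$, for all conditional densities on $\tg$ that satisfy \ref{A1}.

\begin{thm}
\label{thm:entropy}
For every $\tg$ and $U$,
\[
r_{n}(\tg,U)=n^{-\min\left\{\frac12,\ \frac{4\gamma}{4\gamma+\wid(U)}\right\}+o(1)}.
\]
This holds both when only $X_{U}$ is observed and when every node of $\tg$ is observed.
\end{thm}

For instance, in a Lipschitz network with at most two parents per node, Theorem~\ref{thm:oracle} with $D=3$ shows that every entropy and every conditional mutual information is estimable at the rate $n^{-1/2}$.

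\section{Optimal structure recovery}
\label{sec:struct}

We can now state the main result. From here on, $\score_{\lambda}$ is the score given by \eqref{eq:score} and \eqref{eq:ellhat}.

\begin{thm}
\label{thm:ges}
Assume \ref{A1}. Let $D$ be admissible for $[d]$, for example $D=s+1$. Let $2\le m\le d$, $\delta\in(0,1)$ and $t=\log(8d^{m}/\delta)$. Suppose that $n\ge C$, $t\le n^{\theta}$ and $\lambda\ge C\eps_{n}^{2}$. Then, with probability at least $1-\delta$, $\score_{\lambda}$ is accurate to order $m$, and the following hold.
\begin{enumerate}[(a)]
\item Under \ref{A2} and \ref{A3} with $\tau\ge4\lambda$, every run of GES of order at most $m$ returns a minimal model of $P$. This is a perfect map whenever $P$ has one.
\item If $m=d$, then without \ref{A2} or \ref{A3}, the backward phase started from a complete DAG returns a model within divergence $3\binom{d}{2}\lambda$ of $P$, no proper DAG submodel of which contains $P$.
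\end{enumerate}
\end{thm}

The rate cannot be improved, even for faithful networks without hidden nodes.

\begin{thm}
\label{thm:lower}
Let $d\ge s+1$, $n\ge C$, $\log d\le n$ and
\[
\tau=c\,\Big(\frac{\sqrt{\log d}}{n}\Big)^{\frac{4\gamma}{4\gamma+s+1}}.
\]
For every estimator $\wh{\gr}$ there is a distribution $P$, satisfying \ref{A1} with $\mathsf{W}=[d]$ and \ref{A2} with $m=d$, such that $\tg$ is a perfect map of $P$ and
\[
\Pr\big(\wh{\gr}\text{ is not equivalent to }\tg\big)\ge3/8.
\]
The constants depend only on $(\gamma,L,s)$.
\end{thm}

We record some consequences.
\begin{itemize}
\item \emph{Fixed dimension.} With $m=d$ and $D=s+1$, there is no condition on the search path, and the two bounds match at \eqref{eq:rate}. The tolerance in part (b) has the optimal order too. Indeed, $\KL(P,\gr)$ is a sum of terms $I(k,j\given S)$, so under \ref{A2} a divergence below $\tau$ is zero, and Theorem~\ref{thm:lower} applies.
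\item \emph{Growing dimension.} For fixed $m\ge s+2$ and $\delta$, the bounds also match in their dependence on $d$, as long as $t\le n^{\theta}$. On the distributions used in Theorem~\ref{thm:lower}, every run with an accurate score has order at most $s+2$.
\item \emph{The penalty.} Every edge is charged the same amount, regardless of how many parents its child already has. Taking $\delta=1/n$ and $\lambda=\eps_{n}^{2}\log n$ makes GES consistent at each fixed $P$ satisfying \ref{A1} and \ref{A3}, without knowledge of $L$ or $\Delta$.
\item \emph{Other algorithms.} Under \ref{A2} with $\tau\ge4\lambda$, comparing $\wh{I}$ with $\lambda$ answers all conditional independence queries on at most $m$ variables correctly. Constraint-based methods, including those designed for hidden variables, inherit the same rate.
\end{itemize}

Without hidden nodes, the in-degree can be learned at no cost in the rate. Fix $d$ and take $m=\Delta=d$. For $q=1,\ldots,d-1$, let $\score^{q}$ be the score with $D=q+1$ and penalty $\lambda_{q}=C(\sqrt{t}/n)^{4\gamma/(4\gamma+q+1)}$, where $t$ is as in Theorem~\ref{thm:ges} and $C=C(\gamma,L,d)$ is large. Let $\wh{\gr}_{q}$ be the output of any run with this score. Say that $q$ is \emph{accepted} if $\wh{\gr}_{q}$ has in-degree at most $q$ and no edge addition to it increases $\score^{q'}$ for any $q'\ge q$.

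\begin{cor}
\label{cor:adapt}
Assume \ref{A1} with $\mathsf{W}=[d]$, where $\tg$ is a perfect map of $P$ with largest in-degree $s$, and assume \ref{A2} with $\tau\ge4\lambda_{s}$. For $n\ge n_{0}(\gamma,L,d,\delta)$, with probability at least $1-d\delta$, the smallest accepted value is $s$ and $\wh{\gr}_{s}$ is equivalent to $\tg$.
\end{cor}

\section{Discussion}

Smoothness of a Markov factorization is a stronger assumption than it appears. It controls every marginal of the network, including those with no sparse graphical description. The dense and misspecified models met during greedy search can therefore be compared at the same rate as the sparse, correct ones.

Our results concern rates, and they have limits. The constants grow at least exponentially with $m$, and hence with $d$ when the search is unrestricted. The smoothness $\gamma$ is taken as known, and the conditional densities are bounded away from zero. Condition \ref{A2} is a form of strong faithfulness, which is restrictive in large graphs \citep{uhler2013}. Finally, we have not studied the score numerically, and it would be useful to know whether a simpler criterion has the same guarantees.

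\appendix

\section{Proof of Proposition~\ref{prop:ges}}
\label{app:ges}

Suppose the backward phase stops at $\gr$, and that $P\in\model(\grH)\subsetneq\model(\gr)$. The sequence in Fact~\ref{fact:meek} contains an addition. Let the last one add $k\to j$ to a DAG $\grH'$. Then $\grH'\in\nb_{-}(\gr)$ and $P\in\model(\grH')$. Since $k$ is a non-descendant of $j$ in $\grH'$, we have $I(k,j\given\pa_{\grH'}(j))=0$. By accuracy, moving to $\grH'$ increases the score, which is a contradiction. In both parts, therefore, no proper DAG submodel of the output contains $P$.

(a) By accuracy and \ref{A2}, $\wh{I}\le\lambda$ implies $I=0$. When the forward phase stops, we thus have $X_{j}\indep X_{k}\given X_{\pa(j)}$ for every $j$ and every non-descendant $k\notin\fa(j)$. By \ref{A3} the local Markov property holds, so the current model contains $P$. Each subsequent deletion has $I=0$ and preserves the factorization of $p$.

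(b) A complete DAG has divergence zero. Each deletion increases the divergence by the corresponding $I(k,j\given S)\le3\lambda$, and there are at most $\binom{d}{2}$ deletions. \qed

\section{Proof of Theorem~\ref{thm:marg}}

\subsection{An algebra of functions}

Call $g:[0,1]^{U}\to\mathbb{R}$ an \emph{atom of frequency} $\omega\in[0,\infty)^{U}$ if, for all $\nu\in\{0,\ldots,\rho\}^{U}$, the derivative $\partial^{\nu}g$ is continuous and
\[
\|\partial^{\nu}g\|_{\infty}\le\prod_{u}\omega_{u}^{\nu_{u}}\qquad(0^{0}=1).
\]
By the Leibniz rule, a product of atoms of frequencies $\omega$ and $\omega'$ is an atom of frequency $\omega+\omega'$. Put $[\omega]=\prod_{u}(1+\omega_{u})$, and for $\beta>0$ define
\[
|f|_{\beta}=\inf\Big\{\sum_{i}|c_{i}|[\omega_{i}]^{\beta}:f=\sum_{i}c_{i}g_{i},\ g_{i}\text{ an atom of frequency }\omega_{i}\Big\},
\]
where the sums are countable. This norm dominates the supremum norm and is countably subadditive. It is submultiplicative because $[\omega+\omega']\le[\omega][\omega']$.

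\begin{lemma}
\label{lem:blocks}
If $0<\beta\le\rho$, then $\|Q_{a}f\|_{\infty}\le CN_{a}^{-\beta}|f|_{\beta}$.
\end{lemma}

\begin{proof}
For $l\ge1$, $Q_{l}$ acts separately on the dyadic intervals of length $2^{1-l}$ and annihilates polynomials of degree less than $\rho$ on each. By Taylor's formula, $Q_{l}g=T_{l}g^{(\rho)}$ for an integral operator $T_{l}$ whose norm on $L^{\infty}$ is at most $C2^{-\rho l}$. Let $g$ be an atom of frequency $\omega$. Use this representation in the coordinates with $2^{a_{u}}>1+\omega_{u}$, and the boundedness of $Q_{a_{u}}$ on $L^{\infty}$ in the others. This gives
\[
\|Q_{a}g\|_{\infty}\le C\prod_{u}\min\big\{1,(1+\omega_{u})2^{-a_{u}}\big\}^{\rho}\le C[\omega]^{\beta}N_{a}^{-\beta}.
\]
Now sum over a representation of $f$.
\end{proof}

\begin{lemma}
\label{lem:log}
Let $0<\beta<\beta'$. If $|R|_{\beta'}\le M$ and $R\ge1/M$, then $|\log R|_{\beta}\le C_{M,\beta,\beta'}$.
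\end{lemma}

\begin{proof}
Take a representation of $R$ with $\sum_{i}|c_{i}|[\omega_{i}]^{\beta'}\le2M$. Choose $B$ with $2MB^{\beta-\beta'}=1/(4M)$. Write $R=R_{0}+R_{1}$, where $R_{0}$ collects the terms with $[\omega_{i}]\le B$. Then
\[
|R_{1}|_{\beta}\le\frac{1}{4M},\qquad R_{0}\ge\frac{1}{2M},\qquad\|\partial^{\nu}R_{0}\|_{\infty}\le2MB^{\rho}\quad(\nu\in\{0,\ldots,\rho\}^{U}).
\]
By the chain rule, the same mixed derivatives of $\log R_{0}$ and of $g=1/(2MR_{0})$ are bounded by some $B'\ge1$ that depends only on $M,B,\rho,m$. Hence $|\log R_{0}|_{\beta}\le2^{\beta m}B'$. Since $|g|\le1$, the function $g$ is an atom of frequency $(B',\ldots,B')$, and $g^{i}$ is an atom of frequency $(iB',\ldots,iB')$. It follows that
\[
|(R_{1}/R_{0})^{i}|_{\beta}\le|2MR_{1}|_{\beta}^{i}\,|g^{i}|_{\beta}\le2^{-i}(1+iB')^{\beta m}.
\]
This is summable in $i$, and $\log R=\log R_{0}+\sum_{i\ge1}(-1)^{i+1}(R_{1}/R_{0})^{i}/i$.
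\end{proof}

\subsection{Proof of the theorem}

The nodes outside $\an(U)$ integrate out of \eqref{eq:model}. Split $\an(U)$ into the set $\mathsf{A}_{1}$ of nodes whose family lies in $U$, the set $\mathsf{A}_{3}$ of nodes whose family is disjoint from $U$, and the remaining set $\mathsf{A}_{2}$. A node in $\mathsf{A}_{1}\cup\mathsf{A}_{2}$ belongs to $U$ or has a parent in $U$, so there are at most $m(\Delta+1)$ of them. Let $z$ denote the variables in $\an(U)\setminus U$. Integrating in reverse topological order shows that $\mu(dz)=\prod_{v\in\mathsf{A}_{3}}f_{v}\,dz$ is a probability measure. We have
\begin{align}
\label{eq:split}
p_{U}=R\prod_{v\in\mathsf{A}_{1}}f_{v},\qquad R(x_{U})=\int\prod_{v\in\mathsf{A}_{2}}f_{v}\;\mu(dz).
\end{align}
Since $1/L\le f_{v}\le L$, both $R$ and $p_{U}$ lie between two positive constants. This proves (a).

Extend $f_{v}$ to a H\"older function on Euclidean space and take its Littlewood--Paley decomposition. With Bernstein's inequality for band-limited functions, this gives the standard expansion
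\[
f_{v}=C\sum_{l\ge0}2^{-\gamma l}g_{v,l},
\]
where $g_{v,l}$ is a smooth function of $x_{\fa(v)}$ and $\|\partial^{\nu}g_{v,l}\|_{\infty}\le2^{l|\nu|}$ for all $\nu\in\{0,\ldots,\rho\}^{\fa(v)}$. For fixed $z$, $g_{v,l}$ is an atom in $x_{U}$, with frequency $2^{l}$ on $\fa(v)\cap U$ and zero elsewhere.

Let $\mathsf{B}\subset\mathsf{A}_{1}\cup\mathsf{A}_{2}$, and suppose that $|\fa(v)\cap U|\le q$ for all $v\in\mathsf{B}$. Each product $\prod_{v\in\mathsf{B}}g_{v,l_{v}}$ is an atom whose frequency $\omega$ does not depend on $z$ and satisfies $[\omega]\le\prod_{v}(1+2^{l_{v}})^{q}$. Its average under $\mu$ is an atom of the same frequency. Therefore
\begin{align}
\label{eq:prodnorm}
\Big|\int\prod_{v\in\mathsf{B}}f_{v}\;\mu(dz)\Big|_{\beta}\le\prod_{v\in\mathsf{B}}\Big(C\sum_{l\ge0}2^{-\gamma l}(1+2^{l})^{q\beta}\Big)\le C_{\beta}
\qquad\text{for }\beta<\gamma/q.
\end{align}
Taking $\mathsf{B}=\mathsf{A}_{1}\cup\mathsf{A}_{2}$ and $q=D$, and applying Lemma~\ref{lem:blocks}, proves (b).

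For (c), the two parts of $\idx_{J}$ contribute at most $C2^{DJ}$ and $CJ^{m}2^{D'J}\le C2^{DJ}$ to the sum of the $N_{a}$. It remains to approximate $\log R$ and each $\log f_{v}$ with $v\in\mathsf{A}_{1}$.

If $v\in\mathsf{A}_{1}$, then $\log f_{v}\in\mathcal{H}^{\gamma,C}$ depends on at most $D$ coordinates. By Taylor's formula on each dyadic cube, its image under $E_{J}^{\otimes U}$ is within $C2^{-\gamma J}$ of it. This image lies in $\sieve_{J}$, because $Q_{a}\log f_{v}=0$ unless $\supp a\subset\fa(v)$.

If $v\in\mathsf{A}_{2}$, then $|\fa(v)\cap U|\le D_{-}$. For $D>\wid(U)$ this is immediate. For $D=s+1$ it holds because the family of $v$ has a member outside $U$. Choose $\gamma/D'<\beta<\beta'<\gamma/D_{-}$. By \eqref{eq:prodnorm} we have $|R|_{\beta'}\le C$, and Lemma~\ref{lem:log} gives $|\log R|_{\beta}\le C$. By Lemma~\ref{lem:blocks},
\[
\Big\|\log R-\sum_{|a|\le D'J}Q_{a}\log R\Big\|_{\infty}\le C\sum_{i>D'J}i^{m}2^{-\beta i}\le C2^{-\gamma J}.
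\]
Together with \eqref{eq:split}, this proves (c). \qed

\section{Proof of Theorem~\ref{thm:oracle}}

Write $p=p_{U}$ and $\eps=\eps_{n}$. The definitions in \eqref{eq:tuning} give
\begin{align}
\label{eq:scales}
\eps=N^{-\alpha},\qquad n=\sqrt{t}\,N^{2\alpha+1/2},\qquad N_{0}^{2\alpha+1}\le n.
\end{align}
Put $\eps_{0}=N_{0}^{-\alpha}$. Since $(4\alpha+1)/(4\alpha+2)>1/2$, the ratio $\eps_{0}/N^{-\alpha/2}$ is a negative power of $N$.

We write $x\preceq y$ if $|x|\le C_{\eta}t^{\kappa}N^{\eta}y$ for every $\eta>0$, where $\kappa$ is an absolute constant. A quantity is \emph{negligible} if it is $\preceq N^{-2\alpha-\zeta}$ for some $\zeta=\zeta(\alpha)>0$. If $t\le n^{\theta}$ with $\theta<1$, then $n\le N^{4\alpha+1}$ and $t\le N^{\theta(4\alpha+1)}$. So for small enough $\theta=\theta(\alpha)$, each of the finitely many negligible quantities below is at most $C\eps^{2}$. In particular, $t/n\le C\eps^{2}$.

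For a bounded symmetric kernel $\Phi$ of order $r\le3$, let $\|\Phi\|_{(i)}$ be the supremum, over $r-i$ arguments, of its $L^{2}(p^{\otimes i})$ norm in the other $i$. These norms decrease with $i$. We use the following known bounds.

\begin{fact}
\label{fact:ustat}
For $n\ge3$ and $t\ge1$, with probability at least $1-e^{-t}$,
\begin{align}
\label{eq:crude}
|\UU_{p}\Phi|\le Ct^{3}\sum_{i=0}^{r}n^{i/2-r}\|\Phi\|_{(i)}.
\end{align}
If $r=2$ and $\|\Phi\|_{\mathrm{op}}$ is the operator norm on $L^{2}(p)$, then with the same probability,
\begin{align}
\label{eq:sharp}
|\UU_{p}\Phi|\le C\Big(\frac{\sqrt{t}\,\|\Phi\|_{(2)}}{n}+\frac{t\,\|\Phi\|_{\mathrm{op}}}{n}+\frac{t^{3/2}\|\Phi\|_{(1)}}{n^{3/2}}+\frac{t^{2}\|\Phi\|_{(0)}}{n^{2}}\Big).
\end{align}
\end{fact}

These follow from Bernstein's inequality for $r=1$, and from the moment inequalities of \citet[Section 3]{gine2000} for $r=2$ and \citet[Theorem 4]{adamczak2006} for $r=3$, combined with decoupling \citep[Theorem 3.1.1]{delapena1999} and Markov's inequality. For \eqref{eq:crude}, each partition norm in those results is bounded by the corresponding $L^{2}$ norm. Centring the kernel multiplies the norms by at most $2^{r}$.

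\paragraph{Step 1: the pilot.}
Let $e=p-\pil$. The pilot has at most $CN$ basis coefficients. Each is an average of variables with variance at most $C$ and magnitude at most $C\sqrt{N_{0}}\le C\sqrt{n}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ all of them are within $C(t+\log N)/\sqrt{n}$ of their means. On this event, for $N_{a}\le N_{0}$,
\[
\|Q_{a}e\|_{\infty}\le C(t+\log N)\sqrt{N_{0}/n}\le C(t+\log N)N_{0}^{-\alpha}.
\]
For $N_{a}>N_{0}$ we have $Q_{a}e=Q_{a}p$. By Theorem~\ref{thm:marg}(b), for all $a$ and all $0<\beta<\alpha$,
\begin{align}
\label{eq:pilot}
\|Q_{a}e\|_{\infty}\le C_{\beta}(t+\log N)\max(N_{a},N_{0})^{-\beta},
\qquad\text{so that}\qquad
\|e\|_{\infty}\le\sum_{a}\|Q_{a}e\|_{\infty}\preceq\eps_{0}.
\end{align}
Thus $\|e\|_{\infty}^{4}$ is negligible, and $\|e\|_{\infty}^{2}\le C\eps$. For $n\ge C$ it follows that $c\le\pil\le C$. From now on we condition on such a pilot. The $L^{2}$ norms under $p$, $\pil$ and Lebesgue measure are then equivalent. By \eqref{eq:kernel} and Theorem~\ref{thm:marg}(c), $\sum_{a\in\idx_{J}}K_{a}(x,x)\le CN$. Hence
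\begin{align}
\label{eq:nikolskii}
\|f\|_{\infty}\le C\sqrt{N}\,\|f\|\quad\text{for all }f\in\sieve_{J},
\qquad\text{and}\qquad
\sup_{x}\Phi_{2}(x,x)\le CN.
\end{align}

\paragraph{Step 2: expansion.}
Put
\[
g=e/\pil,\qquad\psi=(1-\Pi)\log\pil,\qquad\xi=(1-\Pi)(g+\log\pil)=(1-\Pi)g+\psi.
\]
Since $\log p=\log\pil+\log(1+g)$ and $\|g\|_{\infty}^{2}\le C\eps$, the function $g+\log\pil$ is uniformly within $C\eps$ of $\log p$. By Theorem~\ref{thm:marg}(c), it is uniformly within $C\eps$ of an element of $\sieve_{J}$. With \eqref{eq:nikolskii} this gives
\begin{align}
\label{eq:xi}
\|\xi\|\le C\eps,\qquad\|\xi\|_{\infty}\le C\sqrt{N}\eps.
\end{align}
Constants belong to $\sieve_{J}$, so $\int\psi\pil=0$ and $\langle g,\psi\rangle=P\psi$. Expanding $\|\xi\|^{2}$ therefore yields
\[
\|g\|^{2}=\|\Pi g\|^{2}-2P\psi-\|\psi\|^{2}+\|\xi\|^{2}.
\]
We also have $(1+g)\log(1+g)=g+g^{2}/2-g^{3}/6+O(\eps^{2})$ and $\int g\pil=0$. Writing $\Gamma=\int e^{3}/\pil^{2}$, we obtain
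\begin{align}
\label{eq:kl}
P\log(1+g)=\tfrac12\|\Pi g\|^{2}-P\psi-\tfrac12\|\psi\|^{2}-\tfrac16\Gamma+O(\eps^{2}).
\end{align}

For a symmetric kernel $\Phi$ of order $r$, let $\Phi^{[i]}$ be the kernel obtained by integrating $r-i$ of its arguments against $e$. Since $\delta_{x}-\pil=(\delta_{x}-p)+e$,
\begin{align}
\label{eq:hoeffding}
\UU_{\pil}\Phi=\Phi^{[0]}+\sum_{i=1}^{r}\binom{r}{i}\UU_{p}\Phi^{[i]}.
\end{align}
Here $\Phi_{2}^{[0]}=\|\Pi g\|^{2}$ and $\Phi_{2}^{[1]}=\Pi g$. Substitute \eqref{eq:hoeffding} for $\Phi_{2}$ into \eqref{eq:ellhat}, and substitute \eqref{eq:kl} into
\[
\Pn\log p=\Pn\log\pil+P\log(1+g)+(\Pn-P)\log(1+g).
\]
Subtracting, we find
\begin{align}
\label{eq:master}
\wh{\ell}(U)-\Pn\log p=(\Pn-P)\chi+\tfrac12\UU_{p}\Phi_{2}-\tfrac16\big(\UU_{\pil}\Phi_{3}-\Gamma\big)+O(\eps^{2}),
\end{align}
where $\chi=\Pi g-\psi-\log(1+g)=g-\log(1+g)-\xi$.

\paragraph{Step 3: the linear and quadratic terms.}
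The bounds \eqref{eq:xi} hold for $\chi$ as well. By \eqref{eq:crude} and \eqref{eq:scales},
\[
(\Pn-P)\chi\preceq\eps n^{-1/2}+\sqrt{N}\eps n^{-1}\le N^{-2\alpha-1/4}+N^{-3\alpha},
\]
which is negligible.

Next, $\Phi_{2}$ is the kernel of an orthogonal projection in $L^{2}(\pil)$, so $\int\Phi_{2}(x,y)^{2}\pil(y)\,dy=\Phi_{2}(x,x)$. By \eqref{eq:nikolskii},
\[
\|\Phi_{2}\|_{\mathrm{op}}\le C,\qquad\|\Phi_{2}\|_{(2)}\le\|\Phi_{2}\|_{(1)}\le C\sqrt{N},\qquad\|\Phi_{2}\|_{(0)}\le CN.
\]
The first term in \eqref{eq:sharp} is at most $C\sqrt{tN}/n=C\eps^{2}$. The other three are $\preceq N^{-2\alpha-1/2}$, $N^{-3\alpha-1/4}$ and $N^{-4\alpha}$ respectively, so they are negligible.

\paragraph{Step 4: the cubic term.}
Put $T=N^{2+\alpha}$. The sum defining $\Phi_{3}$ has at most $C(\log N)^{3m}$ terms, so its norms can be bounded term by term. We treat the four parts of \eqref{eq:hoeffding} in turn.

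\emph{Order zero.} By \eqref{eq:pilot},
\[
|\Phi_{3}^{[0]}-\Gamma|\le C\sum_{N_{a}N_{b}N_{c}>T}\|Q_{a}e\|_{\infty}\|Q_{b}e\|_{\infty}\|Q_{c}e\|_{\infty}\preceq T^{-\alpha}=N^{-2\alpha-\alpha^{2}}.
\]

\emph{Order one.} The terms of $\Phi_{3}^{[1]}$ are $Q_{a}(\pil^{-2}\,Q_{b}e\,Q_{c}e)$. By \eqref{eq:kernel} and \eqref{eq:pilot}, they are uniformly $\preceq\eps_{0}^{2}\le N^{-\alpha}$. Hence
\[
\UU_{p}\Phi_{3}^{[1]}\preceq N^{-\alpha}n^{-1/2}\le N^{-2\alpha-1/4}.
\]

\emph{Order two.} The terms of $\Phi_{3}^{[2]}$ have the form $\int K_{a}(x,u)K_{b}(y,u)w(u)\,du$ with $\|w\|_{\infty}\preceq\eps_{0}\le N^{-\alpha/2}$. By \eqref{eq:kernel}, the supremum of such a term is $\preceq\eps_{0}\min(N_{a},N_{b})\le\eps_{0}T^{1/2}\le N$, and its $L^{1}$ norm in either argument is $\preceq N^{-\alpha/2}$. Since $\|f\|_{2}^{2}\le\|f\|_{1}\|f\|_{\infty}$, we get $\|\Phi_{3}^{[2]}\|_{(2)}\le\|\Phi_{3}^{[2]}\|_{(1)}\preceq N^{1/2-\alpha/4}$. By \eqref{eq:crude},
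\[
\UU_{p}\Phi_{3}^{[2]}\preceq N^{1/2-\alpha/4}n^{-1}+Nn^{-2}\le N^{-2\alpha-\alpha/4}+N^{-4\alpha}.
\]

\emph{Order three.} Consider a term of $\Phi_{3}$, and arrange $N_{a},N_{b},N_{c}$ as $M_{1}\le M_{2}\le M_{3}$. By \eqref{eq:kernel}, its supremum is at most $CM_{1}M_{2}$. Its $L^{1}$ norm is at most $CM_{2}$ in any one argument, and at most $C$ in any two. Since $M_{1}M_{2}\le T^{2/3}$ and $M_{1}M_{2}^{2}\le T$,
\[
\|\Phi_{3}\|_{(0)}\preceq T^{2/3},\qquad\|\Phi_{3}\|_{(1)}\preceq T^{1/2},\qquad\|\Phi_{3}\|_{(3)}\le\|\Phi_{3}\|_{(2)}\preceq T^{1/3}.
\]
By \eqref{eq:crude},
\[
\UU_{p}\Phi_{3}\preceq T^{1/3}n^{-3/2}+T^{1/2}n^{-5/2}+T^{2/3}n^{-3}\le3N^{-8\alpha/3-1/12}.
\]

All four parts are negligible, so \eqref{eq:master} is $O(\eps^{2})$. We have used one event for the pilot and five applications of Fact~\ref{fact:ustat}, so the failure probability is at most $6e^{-t}$. \qed

\section{Proofs of Theorem~\ref{thm:ges} and Corollary~\ref{cor:adapt}}

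\begin{proof}[Proof of Theorem~\ref{thm:ges}]
Fix $(k,j,S)$ with $|S|\le m-2$. Write $I=I(k,j\given S)$ and
\[
\Lambda=\log\frac{p_{kjS}\,p_{S}}{p_{kS}\,p_{jS}}.
\]
Then $P\Lambda=I$ and $Pe^{-\Lambda}=1$, and $|\Lambda|\le C$ by Theorem~\ref{thm:marg}(a). Consequently
\begin{align}
\label{eq:bernstein}
I=P(\Lambda-1+e^{-\Lambda})\ge cP\Lambda^{2}.
\end{align}
By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|\Pn\Lambda-I|\le C\big(\sqrt{It/n}+t/n\big)\le I/2+C\eps_{n}^{2}.
\]
There are at most $d^{m}$ such triples, and at most $d^{m}$ nonempty sets of size at most $m$. Apply Theorem~\ref{thm:oracle} to each set. With probability at least $1-8d^{m}e^{-t}=1-\delta$, every triple then satisfies
\[
|\wh{I}-I|\le I/2+C_{0}\eps_{n}^{2}
\]
for a constant $C_{0}$. Let $\lambda\ge2C_{0}\eps_{n}^{2}$. If $I=0$, then $\wh{I}\le\lambda/2$. If $\wh{I}\le\lambda$, then $I\le3\lambda$. The score is thus accurate to order $m$, and Proposition~\ref{prop:ges} gives (a) and (b).
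\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
For $q\ge s$ the value $D=q+1$ is admissible. So with probability at least $1-d\delta$, all the scores $\score^{q}$ with $q\ge s$ are accurate to order $d$. On this event $\wh{\gr}_{s}$ is equivalent to $\tg$ and has largest in-degree $s$. Every edge addition to it has $I=0$, so $s$ is accepted.

Suppose that some $q<s$ is accepted. No addition to $\wh{\gr}_{q}$ increases $\score^{s}$, so the argument for the forward phase in Appendix~\ref{app:ges} gives $P\in\model(\wh{\gr}_{q})$. Hence $\model(\tg)\subset\model(\wh{\gr}_{q})$. The moves in Fact~\ref{fact:meek} never decrease the largest in-degree. Thus $\wh{\gr}_{q}$ has a node with at least $s>q$ parents, which is a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:entropy}}

Fix a smooth $\varphi\ne0$ with compact support in $(0,1)$ and $\int\varphi=0$. For positive integers $q$ and $1/h$, and signs $\sigma_{i}=\pm1$, let
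\[
B_{\sigma}(x)=c_{1}h^{\gamma}\sum_{i\in\{0,\ldots,1/h-1\}^{q}}\sigma_{i}\prod_{u=1}^{q}\varphi(x_{u}/h-i_{u}).
\]
This function integrates to zero in each coordinate and has $\|B_{\sigma}\|_{2}^{2}=ch^{2\gamma}$. Its H\"older norm is at most $Cc_{1}$, uniformly in $h$ and $\sigma$. Since $L>1$, all the conditional densities below satisfy \ref{A1} if the constants $c_{1}$ and $\vartheta$ are small.

In both constructions, the joint densities have the form $p_{\sigma}=p_{0}+\sum_{i}\sigma_{i}b_{i}$. The $h^{-q}$ functions $b_{i}$ have disjoint supports and integral zero, and $\int b_{i}^{2}/p_{0}\le Ch^{2\gamma+q}$. Let $\overline{P}$ be the law of the sample when $\sigma$ is uniformly random, and let $\sigma'$ be an independent copy of $\sigma$. Then
\begin{align}
\label{eq:ingster}
1+\chi^{2}(\overline{P},P_{0}^{2n})
=\mathbb{E}\Big(1+\sum_{i}\sigma_{i}\sigma_{i}'\int\frac{b_{i}^{2}}{p_{0}}\Big)^{2n}
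\le\prod_{i}\cosh\Big(2n\int\frac{b_{i}^{2}}{p_{0}}\Big)
\le\exp\big(C_{1}n^{2}h^{4\gamma+q}\big).
\end{align}
If $\chi^{2}\le1/4$, the total variation distance is at most $1/4$, and the two error probabilities of any test sum to at least $3/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first construct a block on $s+1$ nodes. Let $\gr_{1}$ be the complete DAG on $[s+1]$ in the natural order, and let $\gr_{0}$ be $\gr_{1}$ without the edge $s\to s+1$. Define $P_{0}$ by
\[
f_{j}=1+\vartheta\,\varphi(x_{j})\sum_{k\in\pa_{\gr_{0}}(j)}\varphi(x_{k}).
\]
Each marginal equals $1+\vartheta\sum\varphi(x_{k})\varphi(x_{j})+O(\vartheta^{2})$, where the sum is over the edges among its variables. If $k$ and $j$ are adjacent in $\gr_{0}$, then for every $S$ the log ratio $\Lambda$ equals $\vartheta\varphi(x_{k})\varphi(x_{j})+O(\vartheta^{2})$. Fix $\vartheta>0$ so small that none of these vanishes identically.

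Given $X_{[s-1]}$, the variables $\varphi(X_{s})$ and $\varphi(X_{s+1})$ are independent, with common mean $\vartheta\|\varphi\|_{2}^{2}\sum_{k<s}\varphi(X_{k})$. For $S\subsetneq[s-1]$, their covariance given $X_{S}$ is the conditional variance of this mean, which is positive. So $I(s,s+1\given[s-1])=0$, while all other conditional mutual informations exceed some $c_{2}>0$.

Define $P_{\sigma}$ by adding $B_{\sigma}$, with $q=s+1$, to $f_{s+1}$. For small $h$, the informations that exceeded $c_{2}$ still exceed $c_{2}/2$, by continuity. Moreover, $B_{\sigma}$ is orthogonal in Lebesgue $L^{2}$ to every function that does not depend on $x_{s}$. By \eqref{eq:bernstein} and the bounds on the densities, under $P_{\sigma}$,
\[
I(s,s+1\given[s-1])\ge c\,\big\|f_{s+1}+B_{\sigma}-p_{\sigma}(x_{s+1}\given x_{[s-1]})\big\|_{2}^{2}\ge c\|B_{\sigma}\|_{2}^{2}\ge ch^{2\gamma}.
\]
Two sets are $d$-separated if and only if all their pairs are. Hence $\gr_{0}$ is a perfect map of $P_{0}$ and $\gr_{1}$ is a perfect map of $P_{\sigma}$. All these laws satisfy \ref{A2} with $\tau=ch^{2\gamma}$.

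Now take $M=\lfloor d/(s+1)\rfloor$ independent blocks, and let any remaining nodes be isolated and uniform. Under the null, every block has law $P_{0}$. Under the alternative, one uniformly chosen block has law $P_{\sigma}$, with $\sigma$ uniform. These distributions again satisfy \ref{A1} and \ref{A2}, and no alternative has a perfect map equivalent to that of the null. The likelihood ratios of different blocks are independent with mean one under the null. By \eqref{eq:ingster}, the $\chi^{2}$ divergence is therefore at most
\[
\frac{\exp(C_{1}n^{2}h^{4\gamma+s+1})-1}{M}.
\]
Let $1/h$ be the smallest positive integer with $C_{1}n^{2}h^{4\gamma+s+1}\le\frac14\log(1+M)$. The divergence is then at most $((1+M)^{1/4}-1)/M\le1/4$. Our assumptions ensure that $h$ is small and that $h^{2\gamma}\ge c(\sqrt{\log d}/n)^{4\gamma/(4\gamma+s+1)}$. The test that checks whether $\wh{\gr}$ is equivalent to the null graph has an error probability of at least $3/8$ under one of these distributions, which proves the theorem.
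\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Write $w=\wid(U)$. For the upper bound, use $-\wh{\ell}(U)$ with $t=4$ and any $D>w$. By Theorem~\ref{thm:oracle} and Chebyshev's inequality, its error is at most $C(n^{-1/2}+n^{-4\gamma/(4\gamma+D)})$ with probability at least $3/4$. Now let $D\downarrow w$.

For the lower bound, suppose every node is observed. All conditional densities not mentioned below are uniform. Choose $v\in\an(U)$ such that $F=\fa(v)\cap U$ has $w$ elements, and take $q=w$.

If $v\in U$, set $f_{v}=1+B_{\sigma}(x_{F})$, so that $p_{U}=1+B_{\sigma}(x_{F})$. If $v\notin U$, take a directed path $v=v_{0}\to\cdots\to v_{r}$ that meets $U$ only at $v_{r}$. It avoids $F\subset\pa(v)$ by acyclicity. Set
\[
f_{v}=1+\varphi(x_{v})B_{\sigma}(x_{F}),\qquad f_{v_{i}}=1+\vartheta\,\varphi(x_{v_{i-1}})\varphi(x_{v_{i}})\quad(1\le i\le r).
\]
Integrating along the path gives
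\[
p_{U}=1+(\vartheta\|\varphi\|_{2}^{2})^{r}B_{\sigma}(x_{F})\varphi(x_{v_{r}}).
\]
In both cases $\ent(U)\le-ch^{2\gamma}$, whereas $\ent(U)=0$ if $B_{\sigma}$ is replaced by zero. (In this proof the constants may depend on the fixed graph.) By \eqref{eq:ingster}, $\chi^{2}\le1/4$ when $h$ is a small multiple of $n^{-2/(4\gamma+w)}$. Hence $r_{n}(\tg,U)\ge cn^{-4\gamma/(4\gamma+w)}$.

Finally, pick $u\in U$ and let $f_{u}=1+\vartheta\varphi(x_{u})$ be the only nonuniform factor. The entropy is strictly concave in $\vartheta$ with its maximum at zero, so its derivative is nonzero at a fixed small $\vartheta>0$. The parameters $\vartheta$ and $\vartheta+cn^{-1/2}$ have $\chi^{2}\le1/4$ for small $c$, and their entropies differ by a multiple of $n^{-1/2}$. Hence $r_{n}(\tg,U)\ge cn^{-1/2}$.
\end{proof}

\end{document}
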